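# When Is Propagation Enough? A Dichotomy for Labels and Features on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The label trick feeds training labels into a graph neural network (GNN) together with the node features. We determine when a network of this kind can match the Bayes classifier, which sees the entire data set. Labels follow a conditional random field with an arbitrary graph, arbitrary feature scores and a symmetric class compatibility matrix $\Psi$, and a random fraction $\rho$ of them is observed. For every number of classes and every $\rho\in(0,1)$, we prove that constant depth suffices on all graphs if and only if some ordering of the classes makes $\Psi$ supermodular. In that case an explicit nonlinear form of label propagation approximates the Bayes posterior, with depth and width independent of the graph, and it can be trained from one graph by the label trick. In every other case there are bounded-degree instances on which the Bayes classifier is almost perfect while all constant-depth networks have constant error. Ordinary homophily falls on the first side for two classes and on the second side for three or more, where the worst-case gap in test error is at least $(1-\rho)^2/2$.

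## 1 Introduction

A semi-supervised node classifier can draw on the features of nearby nodes and on their known labels. The label trick uses both, by passing a random part of the training labels through a GNN and fitting the remainder. Wang et al. (2021) explained what this procedure optimizes. For linear models with squared loss it is a leave-one-out objective plus a graph-dependent penalty, and for general models it tends to the leave-one-out objective as the withheld part shrinks.

Their analysis does not say how good the resulting predictor can be. A network with $K$ layers sees only a $K$-hop neighborhood. Does it lose anything by ignoring the rest? Is homophily, the usual justification for propagating labels, enough to make the loss small? If not, does a high label rate repair the problem?

We answer these questions for every pairwise class compatibility matrix.

- **A complete classification.** Constant-depth propagation approaches the Bayes error on all graphs exactly when the classes can be ordered so that the matrix is supermodular. The criterion does not depend on the label rate (Theorem 1).
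- **An unconditional gap in all other cases.** The gap persists even when 99% of the labels are known. It covers every architecture of fixed depth and every training method that produces $o(n)$ bits of weights, and it occurs already for three homophilous classes (Theorem 2).
- **An explicit network in the supermodular case.** It works on every graph and at every interaction strength, tolerates misspecification, and can be trained with the label trick (Theorems 3 and 4).

The property that makes local propagation reliable is therefore an ordering of the classes. With two classes this coincides with homophily, and with more it does not.

## 2 Background

Let $G$ be a graph on $n$ nodes with features $X$ and labels $y_i\in\{0,\dots,c-1\}$, and let $Y$ be the one-hot label matrix. Each node enters the training set $\mathcal D_{tr}$ with probability $\rho\in(0,1)$, independently of everything else.

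### 2.1 The Label Model

Fix a symmetric matrix $\Psi\in\mathbb R^{c\times c}$. Given the graph and the features, the labels have law

$$
P(y)\propto\exp\Big(\sum_{i<j}J_{ij}\Psi(y_i,y_j)+\sum_i b_i(y_i)\Big). \tag{1}
$$

The symmetric weights $J_{ij}\ge0$ vanish off the edges. The scores $b_i\in\mathbb R^c$ are arbitrary and express what the features say about node $i$. Put $d_i=\sum_jJ_{ij}$. We call $(G,J,b)$ an *instance of strength* $\kappa\ge1$ if $\sum_id_i\le\kappa n$.

For $\Psi=I$, (1) is the Gibbs law of the energy behind label propagation and unfolded GNNs (Zhou et al., 2004; Yang et al., 2021). That energy is a fitting term plus a Laplacian smoothness term, here restricted to one-hot rows. If $J$ is $\kappa$ times the normalized adjacency matrix, the instance has strength $\kappa$ whatever the degrees are.

Let $p_i$ be the conditional law of $y_i$ given the instance and all training labels. The *Bayes classifier* predicts a mode of $p_i$. The test error of a prediction $\hat y$ is

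$$
\operatorname{err}(\hat y)=\frac{|\{i\notin\mathcal D_{tr}:\hat y_i\ne y_i\}|}{(1-\rho)n}.
$$

### 2.2 Local Rules and the Label Trick

**Definition 1 (local rule).** Give each node an independent random seed. A rule is *$K$-local* if its output at $i$ depends only on the unweighted graph $G$ and on the scores, incident weights, training labels and seeds of nodes within distance $K$ of $i$.

This includes every $K$-layer message-passing network on these inputs, with any width and any positional encoding of $G$.

**Definition 2 (label trick; see Wang et al., 2021).** Put each training node in $\mathcal D_{in}$ independently with probability $\alpha\in(0,1)$, and otherwise in $\mathcal D_{out}$. A network $f_\theta$ is trained by minimizing

$$
\mathcal L(\theta)=\mathbb E_{splits}\sum_{i\in\mathcal D_{out}}\|Y_i-f_\theta(X,Y_{in})_i\|_2^2, \tag{2}
$$

and predicts with $f_\theta(X,Y_{tr})$. Here $Y_{in}$ and $Y_{tr}$ retain the rows of $Y$ in the indicated sets.

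### 2.3 Local versus Global Inference

Sato (2024) showed that label inputs let GNNs represent label propagation. Baranwal et al. (2023) identified the best local rule in sparse contextual block models. For the block model with two symmetric classes, Kanade et al. (2016) conjectured that revealed labels make local rules globally optimal, and Yu and Polyanskiy (2022) proved it.

The closest work is that of El Alaoui and Montanari (2019). They proved local optimality on tame amenable graphs for almost every label rate. They also exhibited a gap for group synchronization on random regular graphs at small label rates. These results concern particular graph families, whereas we allow all graphs and classify the interactions. Block model posteriors contain a global balancing term, so they are not special cases of (1).

Supermodularity is known to separate easy from hard cases of finding the *mode* of models such as (1) (Cohen et al., 2005; Kolmogorov and Živný, 2013). Neither half of our theorem follows from this. Hardness of optimization says nothing about instances in which most of the answer is revealed. On the supermodular side we need marginals, and the associated counting problem is as hard to approximate as counting bipartite independent sets (Goldberg and Jerrum, 2007). Liu and Yin (2026) recently gave an $\exp(\widetilde O(n^{1/3}))$-time algorithm for the latter problem.

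## 3 Which Label Interactions Can Be Propagated?

### 3.1 Ordinal and Frustrated Matrices

Call $\Psi$ *ordinal* if the classes can be numbered so that

$$
R_{aa'}:=\Psi(a,a')-\Psi(a-1,a')-\Psi(a,a'-1)+\Psi(a-1,a'-1)\ge0
$$

for all $1\le a,a'\le c-1$.

**Theorem 1.** *Fix $c\ge2$, a symmetric $\Psi$ and $\rho\in(0,1)$. The following are equivalent.*

1. *For every $\kappa$ and $\varepsilon>0$ there are $K$ and a $K$-local rule whose expected test error is within $\varepsilon$ of the Bayes classifier's on every instance of strength $\kappa$.*
2. *$\Psi$ is ordinal.*

Theorem 1 follows from Lemma 1 and Theorems 2 and 3 below. All proofs are in Appendix A.

To describe the obstruction, associate the vector $v_A=e_{a'}-e_a$ with each ordered pair $A=(a,a')$ of distinct classes. Write $\langle A,A'\rangle=v_A^\top\Psi v_{A'}$. A *frustrated cycle of length $g\ge1$* is a sequence $A_1,\dots,A_g$ with

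$$
\langle A_\ell,A_{\ell+1}\rangle>0\quad(1\le\ell<g),\qquad \langle A_g,A_1\rangle<0 .
$$

**Lemma 1.** *$\Psi$ is ordinal if and only if it has no frustrated cycle.*

This is a simple case of the pair-graph method for valued constraint problems (Kolmogorov and Živný, 2013).

**Remark 1.** Suppose that class $a$ has an embedding $z_a$ and that edges penalize $\|z_{y_i}-z_{y_j}\|^2$. Scalar embeddings, such as ratings or years, always give an ordinal matrix. Three classes give an ordinal matrix exactly when their triangle is not acute. One-hot embeddings are equilateral, and $\Psi=I$ with $c\ge3$ has the frustrated cycle $(0,1),(2,1),(2,0)$.

### 3.2 Frustration Defeats Every Local Rule

**Theorem 2.** *Suppose that $\Psi$ has a frustrated cycle of length $g$. For every $\rho\in(0,1)$ and $\varepsilon>0$ there is $\kappa$ with the following property. For every $K$ and infinitely many $n$, there are a graph $G$ of maximum degree at most $\kappa$ and a distribution over instances of strength $\kappa$ on $G$ such that the Bayes classifier has expected test error at most $\varepsilon$, while every finite family $\mathcal F$ of $K$-local rules satisfies*

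$$
\mathbb E\min_{f\in\mathcal F}\operatorname{err}(f)\ \ge\ \frac{(1-\rho)^{g-1}}2-\varepsilon-C_K\sqrt{\frac{\log|\mathcal F|}{n}}. \tag{3}
$$

*The constant $C_K$ does not depend on $n$ or $\mathcal F$.*

**Remark 2.** The minimum in (3) is taken after seeing all the data, including the test labels. The bound therefore covers any training procedure that produces $o(n)$ bits of weights. It also covers virtual nodes and other global summaries with $o(n)$ bits in total.

**Remark 3.** For $\Psi=I$ with at least three classes, (3) gives a gap approaching $(1-\rho)^2/2$. This is about 40 percentage points at $\rho=0.1$ and 8 points at $\rho=0.6$. If some pair of classes is heterophilous, meaning $\Psi(a,a)+\Psi(a',a')<2\Psi(a,a')$, then $g=1$ and the gap approaches $1/2$ at every label rate. For two classes no larger gap is possible.

### 3.3 A Network for the Ordinal Case

Let $\Psi$ be ordinal. Rescale $\Psi$ and $J$ so that $\sum_{a,a'}R_{aa'}\le1$, which changes $\kappa$ by a constant factor. From now on $C$ denotes a constant depending only on $c$ and $\Psi$.

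As in Ishikawa (2003), encode labels by the bits $x_{ia}(y)=\mathbf 1[y_i\ge a]$ for $1\le a\le c-1$. The identity $2xx'=x+x'-|x-x'|$ for bits gives $P(y)\propto e^{-H(x(y))}$, where

$$
H(x)=\frac12\sum_{i<j}J_{ij}\sum_{a,a'}R_{aa'}|x_{ia}-x_{ja'}|-\sum_{i,a}u_{ia}x_{ia},
$$

$$
u_{ia}=b_i(a)-b_i(a-1)+d_i\Big(\Psi(a,0)-\Psi(a-1,0)+\tfrac12\sum_{a'}R_{aa'}\Big).
$$

The function $H$ is convex, but minimizing it yields only a mode. To obtain marginals, we minimize many perturbed copies of $H$ that are tied together by nested random splits.

**Channels and seeds.** Fix $m\ge2$ and a rooted tree of depth $m$ with $m^2$ children at each internal vertex. Its leaves $\omega$ index the channels. For each tree vertex at depth $s\ge1$, the seed of node $i$ contains a coin with heads probability $\delta_s=1/(m-s+1)$. It also contains $c$ standard Gumbel variables, shifted to have mean zero. All these variables are independent.

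Along the path to $\omega$, node $i$ *commits* at its first heads. Let $\xi_i^\omega\in\mathbb R^c$ be its Gumbel vector at that vertex, and put $\zeta^\omega_{ia}=\xi_i^\omega(a)-\xi_i^\omega(a-1)$. The leaves below a vertex where $i$ commits form a *block* for $i$.

**States.** Node $i$ holds a vector $F_i^\omega\in\mathbb R^{c-1}$ for each channel. If its label is an input, let $\mathcal C_i$ consist of the single state in which every channel encodes that label. Otherwise let $\mathcal C_i$ consist of the states that are constant on each block and satisfy $1\ge F^\omega_{i1}\ge\dots\ge F^\omega_{i,c-1}\ge0$. The Euclidean projection $\Pi_i$ onto $\mathcal C_i$ is a piecewise linear activation.

**Layers.** With $\operatorname{clip}_\mu$ denoting truncation to $[-\mu,\mu]$, one layer is $\mathcal T(F)_i=\Pi_i(\widetilde F_i)$, where

$$
\widetilde F_{ia}^\omega=F_{ia}^\omega+\frac1{d_i+\kappa}\Big[\mu(u_{ia}+\zeta_{ia}^\omega)+\frac12\sum_{j,a'}J_{ij}R_{aa'}\operatorname{clip}_\mu(F_{ja'}^\omega-F_{ia}^\omega)\Big]. \tag{4}
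$$

Start from $F^{(0)}=0$. The *plain* network applies $\mathcal T$ a total of $K$ times with $\mu=K^{-1/2}$. The *accelerated* network uses $\mu=1/K$, sets $F^{(1)}=\mathcal T(0)$, and continues with

$$
F^{(k+1)}=\mathcal T\Big(F^{(k)}+\tfrac{\tau_k-1}{\tau_{k+1}}(F^{(k)}-F^{(k-1)})\Big),\qquad \tau_1=1,\quad\tau_{k+1}=\tfrac{1+\sqrt{1+4\tau_k^2}}2 .
$$

Let $\bar F$ be the channel average of $F^{(K)}$, with $\bar F_{i0}=1$ and $\bar F_{ic}=0$. The output is the probability vector $f_i(a)=\bar F_{ia}-\bar F_{i,a+1}$.

**Theorem 3.** *Let $\Psi$ be ordinal and let $P$ come from any instance of strength $\kappa$. Suppose that the labels have a law $P'$ with $\operatorname{KL}(P'\|P)\le\gamma n$, and let $p_i$ be their posterior marginals under $P'$. The accelerated network with input $Y_{tr}$ satisfies*

$$
\mathbb E\,\frac1n\sum_i\|f_i-p_i\|_1\le C\sqrt{\frac1\rho\Big(\frac\kappa K+\frac\kappa{\sqrt m}+\gamma\Big)}. \tag{5}
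$$

*The plain network satisfies the same bound with $\sqrt K$ in place of $K$.*

Predicting a mode of $f_i$ instead of a mode of $p_i$ costs at most $\|f_i-p_i\|_1$ in conditional error. Taking $\gamma=0$ therefore proves that (2) implies (1) in Theorem 1.

**Remark 4.** For $\gamma=0$, depth $O(\kappa/(\rho\varepsilon^2))$ makes (5) at most $\varepsilon$. There is no assumption on maximum degree, short cycles, expansion or decay of correlations. The number of operations is linear in the size of the graph, although the width $(c-1)m^{2m}$ is a very large constant. The law $P'$ need not be a Markov field.

## 4 Learning the Network with the Label Trick

The network above takes $J$ and $b$ as given. Suppose instead that a finite set $\Theta$ indexes instances $(G,J_\theta,b_\theta)$ of strength $\kappa$. For example, $\theta$ could be the finite-precision weights of a model that maps features to edge weights and scores. Let $f_\theta$ be the corresponding plain network, with one set of seeds shared by all $\theta$.

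**Theorem 4.** *Let $\Psi$ be ordinal, and suppose that $\operatorname{KL}(P'\|P_{\theta^*})\le\gamma n$ for some $\theta^*\in\Theta$. Let $\varepsilon_0$ be the bound in Theorem 3 for the plain network. Any minimizer $\hat\theta$ of (2), computed from the training data and seeds, satisfies*

$$
\mathbb E\,\frac1n\sum_i\|f_{\hat\theta}(X,Y_{tr})_i-p_i\|_2^2\le\varepsilon_0+C\sqrt{K(1-\alpha)}+C\sqrt{\frac{\log(2|\Theta|)}{(1-\alpha)\rho n}}. \tag{6}
$$

**Remark 5.** Wang et al. (2021) point out that a nonlinear network makes different predictions during training and inference. The second term in (6) bounds the cost of this difference, and the third is the cost of fitting few withheld labels. With $1-\alpha=n^{-1/2}$ and the other parameters fixed, both vanish as $n$ grows.

## 5 Conclusion

For the label model (1), local propagation of labels and features approaches the Bayes error on every graph exactly when the class interaction is ordinal. In that case the label trick learns such a predictor from a single graph. Otherwise no fixed depth suffices at any label rate below one.

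The lower bound is a worst case over weights and scores. We do not know whether a gap remains for a Potts prior without scores when features are generated independently from each label. It also remains open whether a network of practical width satisfies Theorem 3.

## A Proofs

### A.1 Proof of Lemma 1

If $\Psi$ is ordinal and $A,A'$ are both increasing pairs, then $\langle A,A'\rangle$ is a sum of entries of $R$, so it is nonnegative. Thus a positive product forces two pairs to point the same way, and a negative product forces them to point opposite ways. This excludes frustrated cycles.

Conversely, suppose there is no frustrated cycle. Join two ordered pairs when their product is positive. Reversal $A\mapsto\bar A$ is an automorphism of this graph. A path from $A$ to $\bar A$, with its last vertex dropped, would be a frustrated cycle. The components therefore come in distinct mirror pairs, and we choose one component from each.

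The chosen ordered pairs are the arcs of a tournament on the classes. Any two arcs have nonnegative product, since $\langle A,A'\rangle<0$ would put $\bar A'$ in the component of $A$. The vectors $v_A$ around a directed cycle sum to zero. Hence an arc on a directed cycle has product zero with every arc.

Order the strong components as the tournament does, and order the classes within each one arbitrarily. Every increasing pair is then either an arc or has product zero with every pair. It follows that $R\ge0$ entrywise. ∎

### A.2 Proof of Theorem 2

We embed a sparse coin-weighing problem in (1). The power of pooled sums goes back to Erdős and Rényi (1963), and El Alaoui et al. (2019) analyze message passing for dense pooling.

It suffices to bound errors as fractions of all $n$ nodes up to $O(\varepsilon)$, and then to rescale $\varepsilon$. Assume $\varepsilon\le1/4$ and put $\beta=(1-\rho)^g$. Choose an integer $r\ge16/(\beta\varepsilon^2)$. Next choose a multiple $k$ of $r$, large in terms of $r$ and $\varepsilon$. Finally set $\eta=\varepsilon^2/(16k^2)$.

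**The graph.** Take a bipartite graph with $N$ *items* of degree $k/r$ and $M=N/r$ *pools* of degree $k$, whose girth exceeds $4K+4$. Bipartite graphs with any two prescribed degrees at least 2 and arbitrarily large girth exist (Füredi et al., 1995). Disjoint copies make $N$ as large as needed.

Each item $i$ contributes $g$ nodes $(i,1),\dots,(i,g)$ to $G$. Join two nodes if their items coincide or share a pool. We temporarily allow scores of $-\infty$ and use them to restrict $(i,\ell)$ to the two classes in $A_\ell$. Encode its label by a bit $x_{i\ell}$, with $0$ for the first class of the pair.

Between nodes in positions $\ell$ and $\ell'$, the interaction $\Psi$ equals $\langle A_\ell,A_{\ell'}\rangle xx'$ plus an affine function of the two bits. The exponent in (1) can therefore realize any sum of one-node terms and terms of the forms

$$
-\lambda|x_{i\ell}-x_{i,\ell+1}|,\qquad -\lambda x_{ig}x_{j1}\quad(i\ne j\text{ in a common pool}),\qquad\lambda\ge0. \tag{7}
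$$

**The random instance.** Put $e_i=\sum_{\ell<g}|x_{i\ell}-x_{i,\ell+1}|$ and $\sigma_i=x_{i1}$. Call item $i$ *clean* if $e_i=0$. Draw the item states independently, with probabilities proportional to $e^{-\lambda e_i}$.

Each pool draws independent fair weights $w_i\in\{0,1\}$ for its items. It then outputs a real number $s$ with subprobability density

$$
\sqrt{\frac\lambda\pi}\exp\Big(-\lambda\Big[s^2+(1-2s)\sum_iw_ix_{i1}+\sum_{i\ne j}w_iw_jx_{ig}x_{j1}+k\sum_ie_i\Big]\Big), \tag{8}
$$

where the sums range over the pool. Since $|x_{ig}-x_{i1}|\le e_i$, the bracket is at least $(s-\sum_iw_i\sigma_i)^2$, with equality if all items are clean. So (8) has mass at most one, and for clean items it is a Gaussian density centered at $\sum_iw_i\sigma_i$. With the remaining probability, the pool outputs the complete states of its items.

Choose $\lambda$ so large that an item is unclean with probability at most $\eta$, and the Gaussian error has absolute value at least $1/2$ with probability at most $\eta$.

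Now condition on all pool weights and outputs. The prior and (8) contribute only one-node terms and terms of the forms (7). A pool that outputs complete states just pins its nodes. The conditional label law is therefore exactly of the form (1), and this defines $(J,b)$. The scores and incident weights of a node depend only on the pools containing its item. Degrees and weighted degrees are bounded independently of $K$ and $N$.

**The Bayes classifier succeeds.** Say that $\sigma'\in\{0,1\}^N$ *matches* a pool if the output is a number that rounds to $\sum_iw_i\sigma_i'$. Let $\hat\sigma$ match as many pools as possible.

The true vector $\sigma$ fails on each pool with probability at most $(k+1)\eta$. By Markov's inequality, with probability at least $1-\varepsilon$ it fails on at most $\varepsilon M/8$ pools. In that event $\sum_iw_i(\hat\sigma_i-\sigma_i)=0$ on all but $\varepsilon M/4$ pools.

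Fix $\sigma$ and a vector $\sigma'$ that differs from it on at least $\varepsilon N$ items. Counting incidences shows that at least $\varepsilon M/2$ pools contain at least $\varepsilon k/2$ of these items. In each such pool, $\sum_iw_i(\sigma_i'-\sigma_i)$ is a shifted fair binomial variable. It vanishes with probability at most $(2/(\varepsilon k))^{1/2}$, independently across pools. The probability that some such $\sigma'$ gives zero on all but $\varepsilon M/4$ pools is thus at most

$$
2^N2^M\big(2/(\varepsilon k)\big)^{\varepsilon M/8}\le2^{-N},
$$

by the choice of $k$.

Predicting $\hat\sigma_i$ at all nodes of item $i$ therefore misclassifies an expected fraction at most $2\varepsilon+\eta+2^{-N}$ of the nodes. The conditional label law depends on the pool data only through $(J,b)$, so the Bayes classifier does at least as well.

**Local rules fail.** Consider a tree in the bipartite graph that is rooted at an item $i$ and in which every pool has all its other $k-1$ items as children. An observer receives the weights and outputs of its pools, the training labels of its items, and which of its items are clean. Let $\pi_i$ be the observer's conditional probability that $\sigma_i=1$. We prove by induction on the depth that

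$$
\mathbb E\big[\mathbf 1[i\text{ clean}]\cdot2\min(\pi_i,1-\pi_i)\big]\ge\beta(1-2\varepsilon). \tag{9}
$$

With probability at least $(1-\eta)\beta$, item $i$ is clean and has no training node. Condition on this event, so that $\sigma_i$ is a fair bit. This settles depth zero.

For the inductive step, consider one pool below $i$. For each child $j$, let $\pi_j$ be computed from the subtree of $j$ alone. If $j$ is clean, the conditional law of $\sigma_j$ is a mixture of a fair bit, with weight $2\min(\pi_j,1-\pi_j)$, and a constant. Introduce the mixture indicator and call $j$ *free* in the first case. Unclean children are not free. By induction, the children are independently free with probability at least $\beta/2$.

Tell the observer which children are free, and give it the states of all the others. This information, the subtree observations and the pool weights are jointly independent of $\sigma_i$. Given them, the bits of the free children are independent and fair.

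Some child is unclean with probability at most $k\eta$, and then the pool conveys at most $\log2$ nats about $\sigma_i$. Otherwise, apart from known terms, its output is a noisy version of $w_i\sigma_i$ plus $Z$ fair bits, where $Z$ counts the free children of weight one.

Given that $Z+1$ fair bits sum to $S$, each equals one with probability $S/(Z+1)$. The bound $\operatorname{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(1/2))\le(2q-1)^2$ then shows that the information conveyed is at most $1/(Z+1)$. Since $Z$ stochastically dominates $\mathrm{Bin}(k-1,\beta/4)$, we have $\mathbb E[1/(Z+1)]\le4/(k\beta)$.

There are at most $k/r$ pools below $i$, and their branches are conditionally independent given $\sigma_i$. Their total mutual information with $\sigma_i$ is therefore at most

$$
\frac kr\Big(\frac4{k\beta}+k\eta\Big)\le\frac{\varepsilon^2}2 .
$$

Pinsker's inequality gives $\mathbb E|2\pi_i-1|\le\varepsilon$ under our conditioning. The left side of (9) is thus at least $(1-\eta)\beta(1-\varepsilon)$, which completes the induction.

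By the girth assumption, the ball of radius $2K+2$ around an item is such a tree. Its observer has all the data available to a $K$-local rule at that item, apart from the independent seeds. Clean items with a training node contribute zero to (9). Hence each node is a misclassified test node with probability at least $\beta/2-\varepsilon$.

**Families of rules.** The number of errors of a fixed rule is a function of $O(n)$ independent variables: item states, training indicators, seeds and the randomness of each pool. Changing one of them affects a number of nodes that is bounded independently of $n$. By the bounded differences inequality, the error count is sub-Gaussian with variance proxy $O_K(n)$. Minimizing over $\mathcal F$ therefore lowers the bound on its expectation by at most $O_K(\sqrt{n\log|\mathcal F|})$. Dividing by $(1-\rho)n$ gives (3).

Finally, replace each score $-\infty$ by $-L$. For fixed $n$, the joint law of the pool data and labels changes by $o(1)$ in total variation as $L\to\infty$. A local rule on the modified scores is also a local rule on the original ones. Both conclusions therefore hold with finite scores. ∎

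### A.3 Proof of Theorem 3

A positive law $\nu$ on a product of finite chains is *log-supermodular* if $\nu(y\vee y')\nu(y\wedge y')\ge\nu(y)\nu(y')$. For ordinal $\Psi$, the law (1) has this property. We use two standard facts (Karlin and Rinott, 1980):

- Conditionals and marginals of a log-supermodular law are log-supermodular.
- Under such a law, two increasing functions are nonnegatively correlated, as are two decreasing functions (the FKG inequality).

We also use the Gumbel-max identity. For a positive law $\pi$ on the classes and a centered Gumbel vector $\xi$, the *winner* $\arg\max_a(\xi(a)+\log\pi(a))$ has law $\pi$, and the maximum has mean zero. Sequential use of this identity is due to Hazan and Jaakkola (2012), and replicating variables to form a single optimization problem appears in Hazan et al. (2013). Lemma 2 bounds the effect of perturbing a whole random batch at once. Averaging over a small field, as it does, is a familiar device for ferromagnets (Chatterjee, 2015).

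**Lemma 2 (one split).** *Consider (1) with arbitrary scores, conditioned on fixed labels outside a set $U$. Let $\nu_t$ be its tilt by $\exp(t\sum_id_iy_i)$, where $t$ is uniform on $[-\eta,\eta]$ and $0<\eta\le1$. Let $B$ contain each node of $U$ independently with probability $\delta$, and let the $\xi_i$ be independent centered Gumbel vectors. Define*

$$
\Gamma=\mathbb E_t\max_{w}\Big[\sum_{i\in B}\xi_i(w_i)+\log\nu_t(y_B=w)\Big],\qquad W(U)=\sum_{i,j\in U}J_{ij}.
$$

*Then $\mathbb E\Gamma\le\delta^2W(U)/\eta$. Moreover, $\log\mathbb Ee^{\lambda(\Gamma-\mathbb E\Gamma)}\le C\lambda^2\delta|U|$ for $0\le\lambda\le1/2$.*

*Proof.* Fix $t$ and $B$, and let $w^*$ attain the maximum. Construct a second assignment $w$ one node at a time, taking $w_i$ to be the winner for the conditional law of $y_i$ given the earlier choices. By the Gumbel-max identity, the objective at $w$ has mean zero.

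For $i\in B$, let $\pi_i^-$ and $\pi_i^+$ be the conditional laws of $y_i$ when all labels in $B\setminus i$ equal $0$ and $c-1$, respectively. By log-supermodularity, the conditional law given any assignment of $B\setminus i$ lies between these two in likelihood ratio order. The same holds for mixtures, and hence for partial assignments. Winners are monotone in this order, and $w_i^*$ is the winner for the law given $w^*_{B\setminus i}$. Both $w_i^*$ and $w_i$ therefore lie between the winners $w_i^-$ and $w_i^+$ for $\pi_i^-$ and $\pi_i^+$.

Put $d_i^U=\sum_{j\in U}J_{ij}$. Because $\sum R_{aa'}\le1$, the log-odds of any two classes at $i$, given all other labels, range over an interval of length at most $d_i^U$. Mixtures stay in that interval. Since $w_i$ is the winner for one such mixture, replacing $w_i^*$ by $w_i$ lowers the objective by at most $d_i^U$, whatever the other coordinates are. The objectives at $w^*$ and $w$ thus differ by at most

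$$
\sum_{i\in B}d_i^U\,\mathbf 1[w_i^*\ne w_i].
$$

This is at most $W(U)$, which proves the bound on the mean when $\delta=1$. It is also at most $\sum_{i\in B}d_i(w_i^+-w_i^-)$.

Let $\delta<1$, and put $g_i(A)=\mathbb E_{\nu_t}[y_i\mid y_A\equiv c-1]-\mathbb E_{\nu_t}[y_i\mid y_A\equiv0]$. Since $B\setminus i$ is independent of the event $i\in B$,

$$
\mathbb E\Gamma\le\mathbb E_{t,B}\sum_{i\in B}d_ig_i(B\setminus i)=\frac\delta{1-\delta}\,\mathbb E_{t,B}\sum_{i\in U\setminus B}d_ig_i(B). \tag{10}
$$

Let $\phi^+(t)$ and $\phi^-(t)$ be the log-partition functions on $U\setminus B$ under the two extreme assignments of $B$, with the tilt applied only on $U\setminus B$. The last sum in (10) is the derivative of $\phi^+-\phi^-$.

The two exponents differ by a function that does not depend on $t$ and whose range has length at most $J_B:=\sum_{i\in U\setminus B,\,j\in B}J_{ij}$. So $\phi^+-\phi^-$ stays in an interval of that length, and its derivative has average at most $J_B/(2\eta)$. Substituting $\mathbb EJ_B=\delta(1-\delta)W(U)$ into (10) proves the bound on the mean.

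For the second claim, view $\Gamma$ as a function of the independent pairs $(\mathbf 1[i\in B],\xi_i)$. For any law $\pi$, the quantity $\max_a(\xi_i(a)+\log\pi(a))$ has absolute value at most $\|\xi_i\|_\infty+\log c$. Deleting $i$ from $B$ therefore changes $\Gamma$ by at most

$$
r_i=\mathbf 1[i\in B]\,(\|\xi_i\|_\infty+\log c).
$$

Hence the $i$-th Doob martingale increment has the form $V_i-\mathbb E[V_i\mid\text{past}]$ with $|V_i|\le r_i$. Its conditional log-moment generating function is at most

$$
\mathbb E[e^{\lambda V_i}-1-\lambda V_i\mid\text{past}]\le\lambda^2\,\mathbb E[r_i^2e^{r_i/2}]\le C\lambda^2\delta .
$$

Summing over $i\in U$ completes the proof. ∎

Now fix the training set and its labels, and let $\nu$ be the resulting posterior under $P$. For $z\in\mathbb R^{n\times(c-1)}$, define

$$
\Phi(z)=\log\sum_y e^{-H(x(y))+\langle z,x(y)\rangle},
$$

where $y$ ranges over labelings that agree with the training labels. Call a family $(y^\omega)$ of such labelings *admissible* if each $y_i^\omega$ is constant on the blocks of $i$. Maximizing over admissible families, set

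$$
\widehat\Phi(z)=\max_{(y^\omega)}\ \operatorname{avg}_\omega\Big[-H(x(y^\omega))+\langle z,x(y^\omega)\rangle+\sum_{i\notin\mathcal D_{tr}}\xi_i^\omega(y_i^\omega)\Big].
$$

**Lemma 3 (nested splits).** *For $\mathcal Z=\{\pm h\}^{n\times(c-1)}$ and any $h>0$, with expectations over the seeds,*

$$
\mathbb E\widehat\Phi(0)\ge\Phi(0),\qquad\mathbb E\max_{z\in\mathcal Z}\big(\widehat\Phi(z)-\Phi(z)\big)\le C\kappa n/\sqrt m .
$$

*Proof.* Descend the tree. At each vertex, label the committing nodes one at a time by their winners for $\nu$ conditioned on the earlier choices along the path. This family is admissible. Along every path, $\sum_{i\notin\mathcal D_{tr}}\xi_i^\omega(y_i^\omega)+\log\nu(y^\omega)$ has mean zero. Since $\log\nu=-H-\Phi(0)$, the first claim follows.

For the second claim, put $\eta=m^{-1/2}$. For a tree vertex $v$, let $U_v$ be the set of test nodes that have not committed at or above $v$. Let $\sigma$ label the other nodes consistently with the training labels, and define

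$$
\Phi^\eta(\sigma,z)=\mathbb E_t\log\sum_{y\text{ extending }\sigma}\exp\Big(-H(x(y))+\langle z,x(y)\rangle+t\sum_id_iy_i\Big).
$$

Let $\widehat\Phi_v(\sigma,z)$ be the optimal average over the leaves below $v$, given $\sigma$ and counting only the noise of nodes in $U_v$. Put $\Delta_v=\max_{\sigma,\,z\in\mathcal Z}(\widehat\Phi_v-\Phi^\eta)(\sigma,z)$. At a leaf, $U_v$ is empty and $\mathbb Et=0$, so $\Delta_v=0$.

At an internal vertex, the children $v'$ can be optimized separately. Moving each maximum inside $\mathbb E_t$ gives

$$
\Delta_v\le\operatorname{avg}_{v'}\Delta_{v'}+\max_{\sigma,z}\operatorname{avg}_{v'}\Gamma_{v'}(\sigma,z). \tag{11}
$$

Here $\Gamma_{v'}(\sigma,z)$ is the variable of Lemma 2 with $U=U_v$, with $B$ the set of nodes committing at $v'$, and with $z$ absorbed into the scores.

Let $v$ have depth $s-1$. Given $U_v$, the $m^2$ children are independent, and there are at most $e^{Cn}$ pairs $(\sigma,z)$. By Lemma 2 and the exponential moment bound for a maximum, the last term in (11) has conditional expectation at most

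$$
\frac{\delta_s^2W(U_v)}\eta+\frac{Cn}{\lambda m^2}+C\lambda\delta_s|U_v| .
$$

Each test node belongs to $U_v$ independently with probability $1/(m\delta_s)$. Thus $\mathbb E[\delta_s^2W(U_v)]\le\kappa n/m^2$ and $\mathbb E[\delta_s|U_v|]\le n/m$. With $\lambda=1/(2\sqrt m)$, each level contributes at most $C\kappa n/m^{3/2}$.

Summing over the $m$ levels gives $\mathbb E\Delta_{\rm root}\le C\kappa n/\sqrt m$. At the root we also have $\Phi^\eta\le\Phi(z)+\eta c\kappa n$, which proves the claim. ∎

An estimate of $\Phi$ does not determine the marginals if $\nu$ has several competing phases. The next lemma shows that random training labels rule this out. Put $\bar x=\mathbb E_\nu x(y)$ and

$$
\Lambda(z)=\Phi(z)-\Phi(0)-\langle z,\bar x\rangle=\log\mathbb E_\nu e^{\langle z,x(y)-\bar x\rangle}\ge0 .
$$

**Lemma 4.** *If $0<h\le\rho/(2c)$ and the labels are drawn from $P'$, then*

$$
\mathbb E\max_{z\in\mathcal Z}\Lambda(z)\le\gamma n+4c^2h^2n/\rho .
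$$

*Proof.* For any set $A$ of coordinates and any real $t$, FKG gives

$$
\Lambda(t\mathbf 1)\ge\Lambda(t\mathbf 1_A)+\Lambda(t\mathbf 1_{A^c})\ge\Lambda(t\mathbf 1_A).
$$

Each $z\in\mathcal Z$ is the midpoint of $2h\mathbf 1_A$ and $-2h\mathbf 1_{A^c}$ for some $A$. By convexity,

$$
\max_{z\in\mathcal Z}\Lambda(z)\le\frac12\sum_\pm\Lambda(\pm2h\mathbf 1)=\frac12\sum_\pm\log\mathbb E_\nu e^{\pm2h(S-\widehat S)},
$$

where $S=\sum_iy_i$ and $\widehat S=\rho^{-1}\sum_{i\in\mathcal D_{tr}}y_i$. The equality holds because $\widehat S$ is constant under $\nu$ and the centering cancels between the two signs.

Given $y$, the variable $2h(S-\widehat S)$ is a sum of independent centered terms. Each is bounded by one in absolute value and has variance at most $4c^2h^2/\rho$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we obtain

$$
\mathbb E_Pe^{\pm2h(S-\widehat S)}\le e^{4c^2h^2n/\rho},
$$

where the expectation includes the training set. To finish, apply the entropy inequality $\mathbb E_{P'}\psi\le\operatorname{KL}(P'\|P)+\log\mathbb E_Pe^\psi$ to $\psi=\log\mathbb E_\nu e^{\pm2h(S-\widehat S)}$. ∎

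**The network nearly attains $\widehat\Phi(0)$.** On $\mathcal C=\prod_i\mathcal C_i$, consider the convex energy

$$
\mathcal E(F)=\operatorname{avg}_\omega\big[H(F^\omega)-\langle\zeta^\omega,F^\omega\rangle\big].
$$

For $q\in(0,1)$, the entrywise threshold $\mathbf 1[F>q]$ encodes an admissible family. Integrating over $q$ recovers both $F$ and $\mathcal E(F)$. Therefore, up to an additive term that does not depend on $z$,

$$
\widehat\Phi(z)=\max_{F\in\mathcal C}\big[\langle z,\operatorname{avg}_\omega F^\omega\rangle-\mathcal E(F)\big]. \tag{12}
$$

Replace each absolute value in $H$ by the Huber function, which vanishes at zero and has derivative $\operatorname{clip}_\mu(\cdot)/\mu$. The resulting energy $\mathcal E_\mu$ satisfies $0\le\mathcal E-\mathcal E_\mu\le\mu\kappa n$. Use the Euclidean norm

$$
\|F\|_*^2=\sum_i(d_i+\kappa)\operatorname{avg}_\omega\|F_i^\omega\|_2^2 .
$$

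A weighted Laplacian is at most twice its degree matrix, and coordinate $(i,a)$ has weighted degree at most $d_i/2$ in $H$. The gradient of $\mathcal E_\mu$ is thus $1/\mu$-Lipschitz in this norm. The layer (4) is exactly a projected gradient step of size $\mu$.

For a convex function with $L$-Lipschitz gradient, $K$ projected gradient steps of size $1/L$ leave error at most $LD^2/(2K)$, where $D$ is the initial distance to a minimizer. The accelerated iteration leaves error at most $2LD^2/(K+1)^2$ (Beck, 2017, Theorems 10.21 and 10.34).

Here $D^2\le2c\kappa n$. So $\mathcal E(F^{(K)})\le\min_{\mathcal C}\mathcal E+\chi n$, where $\chi=C\kappa/K$ for the accelerated network and $\chi=C\kappa/\sqrt K$ for the plain one.

**From energy to marginals.** By (12), $\widehat\Phi(z)\ge\widehat\Phi(0)+\langle z,\bar F\rangle-\chi n$ for every $z$. Choose $z\in\mathcal Z$ with the signs of $\bar F-\bar x$. Then

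$$
h\|\bar F-\bar x\|_1\le\max_{\mathcal Z}\Lambda+\max_{\mathcal Z}(\widehat\Phi-\Phi)+\big(\Phi(0)-\widehat\Phi(0)\big)+\chi n .
$$

Let $\nu'$ be the posterior under $P'$, and put $\bar x'=\mathbb E_{\nu'}x(y)$. The entropy inequality gives

$$
h\|\bar x'-\bar x\|_1\le\operatorname{KL}(\nu'\|\nu)+\max_{\mathcal Z}\Lambda,
$$

and the chain rule gives $\mathbb E\operatorname{KL}(\nu'\|\nu)\le\gamma n$. Set $\epsilon=\chi+\kappa/\sqrt m+\gamma$. Lemmas 3 and 4 now yield

$$
\frac1n\mathbb E\|\bar F-\bar x'\|_1\le C\Big(\frac h\rho+\frac\epsilon h\Big).
$$

If $\epsilon\le\rho$, take $h=\sqrt{\rho\epsilon}/(2c)$. Otherwise (5) is trivial. Passing from cumulative to ordinary probabilities at most doubles the error. ∎

### A.4 Proof of Theorem 4

**Training versus inference.** Fix $\theta$. Run the plain network once with $Y_{tr}$ and once with $Y_{in}$, using the same seeds.

Both runs use the same gradient step. This step is nonexpansive in $\|\cdot\|_*$, because $\mathcal E_\mu$ is convex with $1/\mu$-Lipschitz gradient. Outside $\mathcal D_{out}$ the projections also coincide and are nonexpansive. On $\mathcal D_{out}$, both projected states have entries in $[0,1]$.

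Each layer therefore increases the squared distance between the runs by at most $c\sum_{i\in\mathcal D_{out}}(d_i+\kappa)$. The average of this quantity over splits is at most $2c(1-\alpha)\kappa n$. All weights in $\|\cdot\|_*$ are at least $\kappa$, so

$$
\mathbb E_{splits}\|f_\theta(X,Y_{tr})-f_\theta(X,Y_{in})\|_F^2\le CK(1-\alpha)n .
$$

Define

$$
\mathcal R(\theta)=\tfrac1n\|Y-f_\theta(X,Y_{tr})\|_F^2,\qquad\overline{\mathcal R}(\theta)=\tfrac1n\mathbb E_{splits}\|Y-f_\theta(X,Y_{in})\|_F^2 .
$$

By Cauchy–Schwarz, for every $\theta$ and every realization of the data,

$$
|\mathcal R(\theta)-\overline{\mathcal R}(\theta)|\le C\sqrt{K(1-\alpha)}. \tag{13}
$$

**Sampling error.** Condition on $y$, the seeds and $\mathcal D_{in}$. The losses $\ell_{\theta i}=\|Y_i-f_\theta(X,Y_{in})_i\|_2^2\in[0,2]$ are then fixed, and they vanish on $\mathcal D_{in}$. Every other node belongs to $\mathcal D_{out}$ independently with probability

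$$
q=\frac{(1-\alpha)\rho}{1-\alpha\rho}\ge(1-\alpha)\rho .
$$

For $|\lambda|\le1/2$, the variable $\sum_{i\in\mathcal D_{out}}\ell_{\theta i}-q\sum_i\ell_{\theta i}$ has log-moment generating function at most $4\lambda^2qn$. We may assume that $\log(2|\Theta|)\le qn$, since otherwise (6) is trivial. The exponential moment bound for a maximum, together with Jensen's inequality over the splits, gives

$$
\mathbb E\max_\theta\Big|\frac{\mathcal L(\theta)}{qn}-\overline{\mathcal R}(\theta)\Big|\le4\sqrt{\frac{\log(2|\Theta|)}{qn}}. \tag{14}
$$

**Combining the bounds.** Since $\mathcal L(\hat\theta)\le\mathcal L(\theta^*)$, the estimates (13) and (14) bound $\mathbb E\mathcal R(\hat\theta)-\mathbb E\mathcal R(\theta^*)$ by the last two terms of (6).

Any predictor $f$ computed from the observed data and seeds satisfies

$$
\mathbb E\|Y-f\|_F^2=\mathbb E\|Y-p\|_F^2+\mathbb E\|f-p\|_F^2 .
$$

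Apply this to $f_{\hat\theta}$ and to $f_{\theta^*}$. Because $\|f_i-p_i\|_2^2\le\|f_i-p_i\|_1$, Theorem 3 gives $\mathbb E\|f_{\theta^*}-p\|_F^2\le\varepsilon_0n$, and (6) follows. ∎
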